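# Private Cut Queries Without Random Projections or Graph Sparsification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upadhyay (ASIACRYPT 2013) stated that an $n$-vertex graph can be sanitized with $(\varepsilon,\delta)$-differential privacy in time $n^{2+o(1)}$ so that, for fixed accuracy parameters, any fixed cut $S$ is answered with a small multiplicative error and additive error $O(|S|(\log(1/\delta)+\log(1/\nu))/\varepsilon)$, except with probability $\nu$. The argument combines expanders, spectral sparsification and the Johnson-Lindenstrauss transform.

We give a short, self-contained proof of a stronger guarantee for a different sanitizer: add independent Laplace noise to every entry of the Laplacian, including the diagonal. This is $\varepsilon$-differentially private, takes $O(n^2)$ operations, and has no multiplicative error. Its additive error on any fixed cut is at most $8|S|\ln(3/\nu)/\varepsilon$, except with probability $\nu$.

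We also show that the original statement needs two corrections. The sanitizers printed there are not accurate, so the theorem has to be read as an existence statement. Moreover, the constant in its error bound must depend on the accuracy parameters, and we attain the best possible dependence.

**Keywords.** Differential privacy, Cut queries, Graph Laplacian, Laplace mechanism.

## 1 Introduction

A curator holds a graph whose edges are confidential. The curator wants to publish one summary from which anyone can estimate the weight of the edges leaving a set $S$ of vertices. In a social network, $S$ is typically a community far smaller than the network, so the error should depend on $s=|S|$ and not on the number $n$ of vertices. Blocki, Blum, Datta and Sheffet [3] (BBDS) achieved this with the Johnson-Lindenstrauss (JL) transform. Upadhyay [14] asked for such a guarantee from a sanitizer that is also fast.

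**Motivation of our Problem.** Let $\eta$ be the permitted multiplicative error and $\nu$ the failure probability. Let $\xi$ be the accuracy of a spectral sparsifier (written $\epsilon$ in [14]). Up to a constant factor, [14] sets

$$w=\frac{\ln(1/\delta)+\ln(1/\nu)}{\varepsilon}.$$

Its main result, Theorem 9, asserts the following guarantee for arbitrary graphs. Its Theorem 3 is the case of sparse graphs.

> $(\star)$ There is an $(\varepsilon,\delta)$-differentially private sanitizer that runs in time $O(n^{2+o(1)})$ and gives an $(\eta,\tau,\nu)$-approximation for cut queries with $\tau=O((\eta+\xi)ws)$.

The argument in [14] overlays an expander, sparsifies, applies a random matrix, and appeals to the privacy analysis of BBDS. We show that none of these steps is needed.

**Our Contributions.**

1. We give an $\varepsilon$-differentially private sanitizer that runs in time $O(n^2)$ and gives a $(0,\tau,\nu)$-approximation with $\tau=8s\ln(3/\nu)/\varepsilon$ (Theorem 1). For $\delta,\nu\le 1/2$ this is at most $16ws$. Thus $(\star)$ holds for every fixed $\eta$ and $\xi$, with hidden constant $16/(\eta+\xi)$. The proof uses no outside result.
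2. The same theorem answers $(S,T)$-cut queries. It also removes the additive error on graphs whose second Laplacian eigenvalue is at least $8\ln(3/\nu)/(\varepsilon\eta)$ (Section 4).
3. We justify this reading of $(\star)$. The particular sanitizers printed in [14] fail on a star (Proposition 1). No sanitizer at all satisfies $(\star)$ with an absolute constant, since the constant must be $\Omega(1/(\eta+\xi))$ (Proposition 2). If $w$ is instead given the $\eta$-dependent value used by BBDS, then a Gaussian variant satisfies $(\star)$ with constant $1$, for $\varepsilon<1$ (Section 4.3).

**Overview of our Techniques.** Suppose we add noise to the weight of every pair of vertices. A cut query then sums $s(n-s)$ noise terms and errs by about $\sqrt{s(n-s)}/\varepsilon$. However, the cut also equals the sum of the degrees in $S$ minus twice the weight inside $S$. This is the sum of the $s\times s$ block of the Laplacian indexed by $S$.

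We therefore give the diagonal its own independent noise, instead of recomputing the degrees from the noisy edges. A query now meets only $s^2$ independent noise terms, and their sum has size about $s/\varepsilon$. An edge affects only four entries of the Laplacian, so privacy is immediate.

**Related Work.** Our sanitizer is an instance of the Laplace mechanism of Dwork, McSherry, Nissim and Smith [6]. Entrywise perturbation of a second-moment matrix, of which the Laplacian is an example, goes back to Blum et al. [4]. Our Gaussian variant is essentially the mechanism of Dwork, Talwar, Thakurta and Zhang [8]. Fan et al. [10] describe noisy adjacency entries and noisy degrees as a baseline for releasing a Laplacian. They bound its error in spectral norm, which gives $\tilde O(s\sqrt n/\varepsilon)$ for a cut. Andoni et al. [2] use the "degrees minus internal edges" identity in non-private sketches for a fixed cut. Our tail bound is the usual Chernoff argument for sums of Laplace variables, as in [5].

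The ingredients are thus standard. Our contribution is the observation that, on a fixed query, this baseline already delivers the guarantee for which [3, 14] use random projections. We have not seen this stated, though it is elementary enough to be folklore.

The shortest earlier route we know to additive error $O(s)$ is that of BBDS, whose privacy analysis was later sharpened by Sheffet [13]. Both analyses compare multivariate Gaussians with different covariance matrices, and accuracy then comes from the JL lemma. Gupta, Roth and Ullman [11] analyzed noise on the edges alone.

A separate line of work [1, 9, 10, 12] releases a graph with nonnegative weights that approximates all cuts simultaneously. With a constant multiplicative error, it has reached additive error $O(n\log n/\varepsilon)$ for inverse-polynomial privacy and failure parameters [12]. Like [3, 14], we consider each fixed cut.

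**Organization of the paper.** Section 2 fixes notation. Section 3 contains the sanitizer and the entire proof. Section 4 gives consequences and a comparison. Section 5 proves the two corrections to [14], and Section 6 lists open problems.

## 2 Preliminaries, Notations, and Basic Definitions

### 2.1 Privacy and Utility

Graphs are undirected, have the public vertex set $V=\{1,\dots,n\}$, and have nonnegative weights $c_{uv}$. Two graphs are *neighboring* if they differ only in the weight of one pair, and by at most $1$. We write $\Phi_{\mathcal G}(S)$ for the total weight between $S$ and $V\setminus S$. For disjoint $S,T$, we write $\Phi_{\mathcal G}(S,T)$ for the total weight between them.

**Definition 1.** A sanitizer $\mathcal K$ is *$(\varepsilon,\delta)$-differentially private* (DP) if, for all neighboring $\mathcal G,\mathcal G'$ and all measurable sets $A$ of outputs,

$$\Pr[\mathcal K(\mathcal G)\in A]\le e^{\varepsilon}\Pr[\mathcal K(\mathcal G')\in A]+\delta .$$

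When $\delta=0$ we say that it is $\varepsilon$-DP.

Anything computed from the output alone inherits this guarantee. In particular, answering more queries costs no further privacy.

**Definition 2** ([3, 14]). A sanitizer gives an *$(\eta,\tau,\nu)$-approximation for cut queries* if, for every $\mathcal G$ and every nonempty $S$, the answer $R(S)$ computed from its output satisfies

$$\Pr\big[(1-\eta)\Phi_{\mathcal G}(S)-\tau\le R(S)\le(1+\eta)\Phi_{\mathcal G}(S)+\tau\big]\ge1-\nu .$$

Here $\tau$ may depend on $s=|S|$.

Running time counts arithmetic operations on reals and draws from a one-dimensional noise distribution, as in [14].

### 2.2 Laplace Distribution

The distribution $\mathrm{Lap}(b)$ has density $e^{-|z|/b}/(2b)$. Integrating over the two half-lines shows that for $X\sim\mathrm{Lap}(b)$ and $|t|<1/b$,

$$\mathbb E\,e^{tX}=\frac12\Big(\frac1{1-bt}+\frac1{1+bt}\Big)=\frac1{1-b^2t^2}.\tag{1}$$

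### 2.3 Graph Theory

Let $e_u$ be a standard basis vector and $\chi_S$ the indicator vector of $S$. The Laplacian of $\mathcal G$ is

$$L_{\mathcal G}=\sum_{u<v}c_{uv}(e_u-e_v)(e_u-e_v)^T .$$

From this formula, $L_{\mathcal G}\mathbf 1=0$ and

$$\Phi_{\mathcal G}(S)=\chi_S^TL_{\mathcal G}\chi_S,\qquad \Phi_{\mathcal G}(S,T)=-\chi_S^TL_{\mathcal G}\chi_T\quad(S\cap T=\emptyset).\tag{2}$$

The Laplacians of neighboring graphs differ in at most four entries, each by at most $1$. We write $\|x\|$ for the Euclidean norm of a vector and $\|Y\|_1$ for the sum of the absolute values of the entries of a matrix.

## 3 Sanitizer for Cut Queries

---

**Input.** An $n$-vertex graph $\mathcal G$ and a parameter $\varepsilon>0$.

1. Draw an $n\times n$ matrix $N$ whose $n^2$ entries are independent $\mathrm{Lap}(b)$ variables, where $b=4/\varepsilon$.
2. Publish $\tilde L=L_{\mathcal G}+N$.

The answer to a query $S$ is $R(S)=\chi_S^T\tilde L\chi_S$.

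**Fig. 1.** The Sanitizer

---

**Theorem 1.** *Let $\varepsilon>0$, $0<\nu<1$ and $\kappa=8\ln(3/\nu)/\varepsilon$. The sanitizer in Figure 1 runs in time $O(n^2)$ and is $\varepsilon$-DP. For every graph $\mathcal G$ and all fixed $x,y\in\mathbb R^n$,*

$$\Pr\Big[\,|x^T\tilde Ly-x^TL_{\mathcal G}y|>\kappa\|x\|\|y\|\,\Big]\le\nu.\tag{3}$$

*In particular, it gives a $(0,\kappa s,\nu)$-approximation for cut queries.*

*Proof.* Forming $L_{\mathcal G}$, drawing $N$ and adding them takes $O(n^2)$ operations.

*Privacy.* The density of the output at a matrix $Y$ is $(2b)^{-n^2}\exp(-\|Y-L_{\mathcal G}\|_1/b)$. For neighboring graphs, the triangle inequality bounds the ratio of the two densities by

$$\exp(\|L_{\mathcal G}-L_{\mathcal G'}\|_1/b)\le e^{4/b}=e^{\varepsilon}.$$

*Utility.* By scaling, assume $\|x\|=\|y\|=1$. The error is $Z=\sum_{i,j}x_iy_jN_{ij}$, and $\sum_{i,j}x_i^2y_j^2=1$. We use independence, equation (1), and the inequality $\prod(1-z_k)\ge1-\sum z_k$ for $z_k\in[0,1]$. They give

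$$\mathbb E\,e^{\pm Z/(2b)}=\prod_{i,j}\Big(1-\frac{x_i^2y_j^2}{4}\Big)^{-1}\le\Big(1-\frac14\Big)^{-1}=\frac43 .$$

Since $\kappa=2b\ln(3/\nu)$, Markov's inequality gives $\Pr[|Z|>\kappa]\le2\cdot\frac43\cdot\frac\nu3<\nu$. This proves (3). For cut queries, take $x=y=\chi_S$ and use (2) and $\|\chi_S\|^2=s$. ∎

If $\delta,\nu\le1/2$, then $\ln3\le\ln(1/\delta)+\ln(1/\nu)$, and so $\kappa\le16w$. Hence Theorem 1 gives $(\star)$ on all graphs, sparse or dense, with hidden constant $16/(\eta+\xi)$. It does so with $\delta=0$, with no multiplicative error, and with no $n^{o(1)}$ factor in the time.

## 4 Consequences and Variants

### 4.1 Sanitization of Graphs with High Conductance

The matrix $\tilde L$ is not itself a Laplacian, but it is easily turned into one with signed weights. Let $P=I-\mathbf 1\mathbf 1^T/n$ and

$$\hat L=\tfrac12P(\tilde L+\tilde L^T)P .$$

Multiplying by $P$ subtracts row or column means, so $\hat L$ takes $O(n^2)$ operations to compute. It is symmetric and its rows sum to zero. It is therefore the Laplacian of a graph with real, possibly negative, weights.

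Theorems 5 and 7 of [14] claim zero additive error for graphs of "high conductance". That hypothesis is not quantified there, and the effect is attributed to a large second Laplacian eigenvalue $\lambda_2(\mathcal G)$. Here is a quantitative version.

**Corollary 1.** *Publishing $\hat L$ is $\varepsilon$-DP. For every $\mathcal G$ and every fixed $S$, with probability at least $1-\nu$,*

$$|\chi_S^T\hat L\chi_S-\Phi_{\mathcal G}(S)|\le\kappa\,\frac{s(n-s)}n .$$

*If $\lambda_2(\mathcal G)\ge\kappa/\eta$, the right-hand side is at most $\eta\,\Phi_{\mathcal G}(S)$.*

*Proof.* The matrix $\hat L$ is a function of $\tilde L$, which gives privacy. Put $x=P\chi_S$. Then $\chi_S^T\hat L\chi_S=x^T\tilde Lx$, $\Phi_{\mathcal G}(S)=x^TL_{\mathcal G}x$ and $\|x\|^2=s(n-s)/n$, so (3) gives the first bound. Since $x\perp\mathbf 1$, we have $\Phi_{\mathcal G}(S)\ge\lambda_2(\mathcal G)\|x\|^2$, which gives the second. ∎

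The last conclusion also holds if $\mathcal G$ has conductance $\phi$ and minimum degree $d$ with $\phi d\ge\kappa/\eta$. Indeed, in that case $\Phi_{\mathcal G}(S)\ge\phi d\min\{s,n-s\}\ge\phi d\,s(n-s)/n$.

### 4.2 Answering $(S,T)$-cut Queries

**Corollary 2.** *For fixed disjoint sets $S,T$ of sizes $s,t$, the answer $-\chi_S^T\tilde L\chi_T$ is within $\kappa\sqrt{st}$ of $\Phi_{\mathcal G}(S,T)$ with probability at least $1-\nu$.*

*Proof.* Apply (2) and (3) with $x=\chi_S$ and $y=\chi_T$. ∎

For fixed $\eta,\xi$, this gives the guarantee of [14, Theorem 10], with $\sqrt{st}$ in place of $\max\{s,t\}$.

### 4.3 Gaussian Noise

When $\nu$ is much smaller than $\delta$, Gaussian noise is more accurate. Only in this subsection do we use an outside result, the Gaussian mechanism [7, Theorem A.1]:

> Let $\varepsilon,\delta\in(0,1)$, and let a vector-valued function change by at most $\Delta$ in Euclidean norm between neighboring inputs. Adding independent $\mathcal N(0,\sigma^2)$ noise to its coordinates is $(\varepsilon,\delta)$-DP if $\sigma\ge\Delta\sqrt{2\ln(2/\delta)}/\varepsilon$.

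**Theorem 2.** *Let $\varepsilon,\delta,\nu\in(0,1)$. In Figure 1, draw the entries of $N$ from $\mathcal N(0,\sigma^2)$ with $\sigma=2\sqrt{2\ln(2/\delta)}/\varepsilon$. The resulting sanitizer runs in time $O(n^2)$, is $(\varepsilon,\delta)$-DP, and satisfies (3) with $\kappa$ replaced by*

$$\kappa'=4\sqrt{\ln(2/\delta)\ln(2/\nu)}\,/\varepsilon .$$

*Proof.* The time is as before. Four entries change by at most $1$, so we may take $\Delta=2$. For unit vectors $x,y$, the error $x^TNy$ has distribution $\mathcal N(0,\sigma^2)$. Its absolute value exceeds $\sigma\sqrt{2\ln(2/\nu)}=\kappa'$ with probability at most $\nu$. ∎

For $k$ fixed queries, replace $\nu$ by $\nu/k$. With $\delta$ and $\nu$ constant, this gives the error $O(s\sqrt{\log k}/\varepsilon)$ listed in [14, Table 1] for constant $\eta,\xi$.

The privacy argument of [14] defers to BBDS, who use a different value of $w$:

$$w_{\mathrm{BBDS}}=\frac{\sqrt{32r\ln(2/\delta)}}{\varepsilon}\ln\frac{4r}\delta,\qquad r=\frac{8\ln(2/\nu)}{\eta^2}.$$

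For $0<\eta\le1$ we have $\eta\,w_{\mathrm{BBDS}}=4\kappa'\ln(4r/\delta)\ge\kappa'$. So with this value of $w$, Theorem 2 gives $\tau\le\eta ws$. This is $(\star)$ with constant $1$, however small $\eta$ is.

### 4.4 Comparison With Other Algorithms

| Method | Privacy | Multiplicative error | Additive error | Tools in the analysis |
|---|---|---|---|---|
| Noise on edges [11] | $\varepsilon$ | none | $O(\sqrt{sn})$ | Laplace density, tail bound |
| JL transform [3, 13] | $(\varepsilon,\delta)$ | $1\pm\eta$ | $O(s)$ | Gaussian densities with unequal covariances, composition or $\chi^2$ bounds, JL lemma |
| As claimed in [14] | $(\varepsilon,\delta)$ | $1\pm\eta$ | $O(s)$ | the analysis of [3], expanders, spectral sparsifiers |
| Figure 1 | $\varepsilon$ | none | $O(s)$ | Laplace density, tail bound |

**Table 1.** Guarantees for one fixed query, with $\varepsilon,\delta,\eta,\xi,\nu$ constant.

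The JL sanitizers publish a positive semidefinite matrix, and ours need not. This property is not part of $(\star)$.

## 5 Two Corrections to the Original Statement

This section is not needed for Theorem 1. It explains why we changed the sanitizer and why the constant in $(\star)$ depends on $\eta+\xi$.

### 5.1 The Printed Sanitizers

Each of Figures 1–3 in [14] builds a graph $\mathcal H$ and then draws an $n\times n$ matrix $M$ of independent standard Gaussians. It publishes $M^TL_{\mathcal H}M/n$. A query $S$ is answered by evaluating this quadratic form at $\chi_S$ and applying an affine map that depends on $S$ only through $s$.

**Proposition 1.** *Let $\tau$ be the additive error allowed for $s=1$, and suppose $(1-\eta)(n-1)>1+\eta+2\tau$. Then no sanitizer of this form gives an $(\eta,\tau,\nu)$-approximation with $\nu<1/2$ on the $n$-vertex star.*

*Proof.* The answer to $\{v\}$ is a fixed function of $m_v^TL_{\mathcal H}m_v$, where $m_v$ is column $v$ of $M$. The columns are identically distributed and independent of $\mathcal H$. Hence the answer has the same distribution for every $v$.

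For the center, the answer must be at least $(1-\eta)(n-1)-\tau$ with probability at least $1-\nu$. For a leaf, it must be at most $1+\eta+\tau$ with probability at least $1-\nu$. These two ranges are disjoint, so $\nu\ge1/2$. ∎

The value of $\tau$ in $(\star)$ does not grow with $n$. So for fixed parameters with $\eta<1$, the hypothesis holds for all large $n$.

### 5.2 The Factor $\eta+\xi$

With an absolute constant, $(\star)$ would make the error vanish as $\eta,\xi\to0$. The standard group privacy argument rules this out.

**Proposition 2.** *Let $0<\varepsilon\le1$, $0<\nu\le1/100$, $0\le\delta\le\varepsilon\nu$, $0\le\eta\le1/2$ and $n\ge2+\ln(3/\nu)/\varepsilon$. Suppose an $(\varepsilon,\delta)$-DP sanitizer gives an $(\eta,\tau,\nu)$-approximation on unweighted $n$-vertex graphs. Then for $s=1$,*

$$\tau\ge\frac{\ln(3/\nu)}{12\varepsilon}=\frac\kappa{96}.$$

*Proof.* Suppose not, and let $k=\lfloor4\tau\rfloor+1$. Then $k\varepsilon\le\frac13\ln(3/\nu)+1$ and $k\le n-1$.

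Fix a vertex $v$. Starting from the empty graph $\mathcal G_0$, add edges at $v$ one at a time to get $\mathcal G_1,\dots,\mathcal G_k$. Let $p_j$ be the probability that the answer to $\{v\}$ on $\mathcal G_j$ exceeds $\tau$. Utility gives $p_0\le\nu$. It also gives $p_k\ge1-\nu$, because $(1-\eta)k-\tau>\tau$.

Privacy and $e^\varepsilon\ge1+\varepsilon$ give $p_{j+1}+\delta/\varepsilon\le e^\varepsilon(p_j+\delta/\varepsilon)$. Therefore

$$1-\nu\le e^{k\varepsilon}(\nu+\delta/\varepsilon)\le2e\cdot3^{1/3}\nu^{2/3}<\tfrac12,$$

which is a contradiction. ∎

Take $\varepsilon=1$, $\delta=\nu=1/100$ and $n\ge8$. Then a bound $\tau\le C(\eta+\xi)ws$ with $\eta\le1/2$ forces $C\ge1/(20(\eta+\xi))$. The constant $16/(\eta+\xi)$ from Section 3 thus has the best possible order.

More generally, suppose that any sanitizer achieves $\tau=as$ for some parameters in the range of Proposition 2. Then Figure 1 achieves $\tau\le96as$ for the same parameters.

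## 6 Open Problems

Theorem 1 and Proposition 2 determine the best coefficient of $s$ up to a constant factor in the stated range, which requires $\delta\le\varepsilon\nu$. When $\nu$ is far below $\delta$, Theorem 2 does better than Theorem 1, and we do not know the optimal coefficient. It would also be useful to have an equally simple sanitizer with the same guarantee whose output is a graph with nonnegative weights.

## References

1. Aamand, A., Chen, J. Y., Dalirrooyfard, M., Mitrović, S., Nevmyvaka, Y., Silwal, S., and Xu, Y. Breaking the $n^{1.5}$ additive error barrier for private and efficient graph sparsification via private expander decomposition. In *ICML*, 2025.
2. Andoni, A., Chen, J., Krauthgamer, R., Qin, B., Woodruff, D. P., and Zhang, Q. On sketching quadratic forms. In *ITCS*, 2016.
3. Blocki, J., Blum, A., Datta, A., and Sheffet, O. The Johnson-Lindenstrauss transform itself preserves differential privacy. In *FOCS*, 2012.
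4. Blum, A., Dwork, C., McSherry, F., and Nissim, K. Practical privacy: the SuLQ framework. In *PODS*, 2005.
5. Chan, T.-H. H., Shi, E., and Song, D. Private and continual release of statistics. *ACM Trans. Inf. Syst. Secur.*, 14(3), 2011.
6. Dwork, C., McSherry, F., Nissim, K., and Smith, A. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.
7. Dwork, C. and Roth, A. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 9(3–4), 2014.
8. Dwork, C., Talwar, K., Thakurta, A., and Zhang, L. Analyze Gauss: optimal bounds for privacy-preserving principal component analysis. In *STOC*, 2014.
9. Eliáš, M., Kamath, G., Kulkarni, J., Li, G. Z., Liu, J., Mahabadi, S., Peng, P., Tarnawski, J., Xu, H., and Zou, Z. Polynomial-time differentially private synthetic graph release with nearly-linear additive error. arXiv:2611.06670, 2026.
10. Fan, C., Liu, J., Peng, P., Xu, H., and Zou, Z. Private approximation of graph spectra and cuts via spectral amplifiers. arXiv:2607.18846, 2026.
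11. Gupta, A., Roth, A., and Ullman, J. Iterative constructions and private data release. In *TCC*, 2012.
12. Liu, C. and Meng, B. Tight bounds for differentially private cut release. arXiv:2611.19538, 2026.
13. Sheffet, O. Private approximations of the 2nd-moment matrix using existing techniques in linear regression. arXiv:1507.00056, 2015.
14. Upadhyay, J. Random projections, graph sparsification, and differential privacy. In *ASIACRYPT*, 2013.
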